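# Inferring the Graph of Dense Random Networked Dynamical Systems under Colored Noise: Sample Complexity versus Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear Networked Dynamical System (NDS) is often observed at only some of its nodes and excited by noise that is correlated across nodes. We ask how many samples are then needed to infer the graph linking the observed nodes. We consider dense Erdős–Rényi networks on $N$ nodes with Laplacian weights, an observed fraction $\xi$, and Gaussian noise whose unknown covariance does not depend on the graph. Let $k=\lceil 1/\xi\rceil$, with $1/\xi$ not an integer. Up to logarithmic factors, we prove: i) *Feasibility*: for every covariance of bounded condition number, a polynomial-time algorithm classifies almost all pairs correctly from $N^{2k}$ samples, and all pairs from $N^{2k+2}$ samples; ii) *Impossibility*: under an arbitrarily weak fixed-size random perturbation of white noise, no estimator classifies almost all pairs correctly from fewer than $N^{k}$ samples; iii) *Near sharpness*: under that same noise, exhaustive search does so from $N^{k+1+\delta}$ samples, for any $\delta>0$. In particular, for these networks and well-conditioned noise, polynomially many samples suffice if and only if the observed fraction does not vanish.

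**Keywords:** Network Inference, Partial Observability, Colored Noise, Sample Complexity, Random Matrices.

## 1. Introduction

In brain recordings, regulatory networks and epidemics, the couplings among units must be inferred from time series. Two obstacles usually come together: many units are latent, and the inputs to distinct units are correlated. A latent node that shares noise with one observed node and drives another then imitates a link between the two.

For symmetric couplings and white noise, the first obstacle is well understood. The Granger and one-lag estimators are structurally consistent over Erdős–Rényi networks [3], and $\widehat R_1-\widehat R_3$ is so over any network [4, 5]. By the entrywise bound in [6], $O(N^2\log N)$ samples suffice on dense networks, however few nodes are observed. For colored noise, [7] treats sparse networks with structured correlations. Santos, Rente, Seabra and Moura [1, 2] prove that $\widehat R_1-\widehat R_3$ remains structurally consistent when the off-diagonal noise covariances are nearly equal. On dense networks, their condition requires the correlations to agree to within $O(1/N)$.

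General system identification does not settle the remaining cases. Realization methods [8, 9, 10] recover the dynamics only up to a change of basis, which does not preserve the graph. Their guarantees also depend on the conditioning of the observability matrix. Hardness results [11, 12] concern constructed systems or the estimation of the full dynamics, whereas only a submatrix is sought here.

Reference [1] distinguishes *feasible*, *hard* and *impossible* regimes of inference. We locate these regimes in terms of sample size for its benchmark, the dense Erdős–Rényi network with Laplacian weights, when the noise covariance does not depend on the graph. If a constant fraction of the nodes is observed, good conditioning of the covariance replaces any flatness condition. The price is a sample exponent that grows like the reciprocal of that fraction, and no estimator avoids it.

## 2. Problem Formulation

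We observe $n$ consecutive samples $[\mathbf y(t)]_S$ of the stationary process

$$\mathbf y(t+1)=A\mathbf y(t)+\mathbf x(t+1),\qquad A=\rho\,(I-L/d_{\max}),\tag{1}$$

where the $\mathbf x(t)\sim\mathcal N(0,\Sigma_x)$ are independent. Here $L$ and $d_{\max}$ are the Laplacian and maximum degree of an Erdős–Rényi graph $G$ on $N$ nodes, with edge probability $p$ and adjacency entries $g_{ij}$. This is the Laplacian rule of [1, 5] with both of its parameters equal to $\rho$. The constants $p,\rho\in(0,1)$ are fixed and $N$ is known. The observed set $S$ is deterministic, $s=|S|$, and $s/N\to\xi\in(0,1]$ unless stated otherwise. The *accuracy* of an estimator is the fraction of pairs in $S$ that it classifies correctly.

Let $\mathcal V=\mathbf 1^\perp$ and $m=N-1$. Operators on $\mathcal V$ are identified with $N\times N$ matrices having zero row and column sums. Let $C$ be an $(s-1)\times N$ matrix whose rows are an orthonormal basis of the zero-sum vectors supported on $S$, so that $C\mathbf y(t)$ is observed. With $\Sigma$ the compression of $\Sigma_x$ to $\mathcal V$, define

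$$\kappa\overset{\Delta}=\|\Sigma\|\big/\lambda_{\min}(C\Sigma C^\top).$$

This is at most the condition number of $\Sigma_x$, and it is unaffected by an offset $\beta\mathbf 1\mathbf 1^\top$.

**Generic noise.** Let $\mathcal Z$ be the space of symmetric matrices with zero diagonal and zero row sums. Draw $Z\in\mathcal Z$, independently of $G$, with density proportional to $\exp(-N\|Z\|_F^2/4)$, conditioned on $\|Z\|\le3$. The conditioning event has probability $1-o(1)$, because the unconditioned matrix is a projection of a normalized GOE matrix. We call

$$\Sigma_x=\Sigma_0+\varepsilon Z\tag{2}$$

*generic noise* when $\varepsilon\in(0,1/4]$ is fixed and $\Sigma_0\succeq I$ is deterministic, has $\mathbf 1$ as an eigenvector, and has bounded norm on $\mathcal V$. For $\Sigma_0=I+\beta\mathbf 1\mathbf 1^\top$, all variances are equal, as assumed in [1], and the off-diagonal entries vary by only $O(\sqrt{\log N/N})$.

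**Notation.** "W.h.p." means with probability $1-o(1)$, and "w.o.p." means with probability $1-N^{-\omega(1)}$. Constants may depend on all fixed parameters. The symbols $\lesssim$ and $\gtrsim$ hide powers of $\log N$, while $O(\cdot)$ hides only constants.

## 3. Sample Complexity under Structured Noise and Partial Observability

Throughout, $k\ge2$ is a fixed integer. When $1/\xi$ is not an integer, all three theorems apply with $k=\lceil1/\xi\rceil$. Their proofs are in the appendices.

**Theorem 3.1 (Feasibility).** *Let $k\xi>1$. There is a constant $c_1$ such that, for every deterministic sequence of covariances with $\kappa\le N^{0.9}$, the polynomial-time algorithm of Section 4 misclassifies w.h.p. at most*

$$\kappa^2N^{2k+2}(\log N)^{c_1}/n$$

*pairs. In particular, recovery is exact once this quantity is less than $1$.*

**Theorem 3.2 (Impossibility).** *Let $(k-1)\xi<1$, let the noise be generic, and let $n\le(N/\log N)^k$. There is a constant $c_2>0$ such that, for large $N$, every estimator misclassifies each given pair in $S$ with probability at least $c_2$. Its expected accuracy is therefore at most $1-c_2$.*

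**Theorem 3.3 (Near sharpness).** *Let $k\xi>1$, let the noise be generic, and let $n\ge N^{k+1+\delta}$ for a fixed $\delta>0$. An exhaustive-search estimator that knows $p$, $\rho$ and $\delta$ has accuracy $1-o(1)$ w.h.p.*

Thus, under generic noise and for non-integer $1/\xi$, the optimal sample exponent for accuracy $1-o(1)$ lies between $\lceil1/\xi\rceil$ and $\lceil1/\xi\rceil+1$. Under white noise it is at most $2$ for every $\xi$.

**Corollary 3.4 (Dichotomy).** *Fix $\kappa_0>1$, and let $s\ge2$ and $s/N\to\xi\in[0,1]$. Exact recovery w.h.p. from polynomially many samples, for all deterministic covariances with $\kappa\le\kappa_0$, is possible if and only if $\xi>0$.*

*Proof.* For $\xi>0$, apply Theorem 3.1. For $\xi=0$, fix any $k$ and reveal further nodes until a fraction $1/k$ is observed. Apply Theorem 3.2 to a pair in the original set, with $\Sigma_0=I$ and $(1+3\varepsilon)/(1-3\varepsilon)\le\kappa_0$. The error averaged over $Z$ is at least $c_2$, so the same holds for some deterministic $Z$. ∎

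## 4. Realization Based Structure Identification Algorithm

The projection of $\mathbf y$ on $\mathcal V$ evolves autonomously. Let $R_0=\sum_{j\ge0}A^j\Sigma A^j$ be its covariance, and set

$$F=\sqrt N\,A|_{\mathcal V},\qquad B=R_0C^\top,\qquad \mathcal O_\ell=[C;\,CF;\,\dots;\,CF^{\ell-1}],$$

where the blocks of $\mathcal O_\ell$ are stacked vertically. The rescaled lag moments $M_j=CF^jB$ are estimated by $\widehat M_j=N^{j/2}C\widehat R_j(n)C^\top$, where $\widehat R_j(n)$ is the empirical lag-$j$ covariance of $\mathbf y$. Only observed entries enter $\widehat M_j$.

**Algorithm.**

1. Form the block Hankel matrix $\widehat{\mathcal M}=(\widehat M_{i+j})_{0\le i\le k,\,0\le j<k}$. Let $\widehat U$ contain its $m$ leading left singular vectors.
2. Let $\widehat C$ be the first block of $\widehat U$, and let $\widehat U_\uparrow$ and $\widehat U_\downarrow$ be its first and last $k$ blocks. Set $\widehat F=\widehat U_\uparrow^{+}\widehat U_\downarrow$.
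3. Find the symmetric matrix $\widehat Q$ that minimizes $\|\widehat FQ-Q\widehat F^\top\|_F^2+\|\widehat CQ\widehat C^\top-I\|_F^2$.
4. Set $\widehat A=N^{-1/2}C^\top\widehat C\widehat F\widehat Q\widehat C^\top C$. Declare $i<j$ in $S$ connected if $\widehat A_{ij}>0$.

The target of $\widehat A$ is the doubly centered submatrix $A^\circ=C^\top CAC^\top C$. Degrees in $G$ and within $S$ deviate from their means by $O(\sqrt{N\log N})$. Hence w.h.p., uniformly over $i\ne j$ in $S$,

$$A^\circ_{ij}=\frac{\rho}{pN}\,\big(g_{ij}-p+o(1)\big).\tag{3}$$

Steps 1–2 are the Ho–Kalman method [8], which finds $F$ in an unknown basis. Step 3 recovers the inner product of that basis. Symmetrizing a realization is a classical idea [13]. The issue here is whether the outputs alone determine the symmetrizer, and whether they do so stably. The next two lemmas justify the two stages.

**Lemma 4.1 (Observability).** *Let $k\xi>1$. Let $Y$ be deterministic, with $s-1$ rows in $\mathcal V$ and $YY^\top\succeq I$. Then w.h.p. $\|x\|\lesssim\sum_{j<k}\|YF^jx\|$ for all $x\in\mathcal V$.*

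**Lemma 4.2 (Rigidity).** *W.h.p., every symmetric operator $X$ on $\mathcal V$ satisfies*

$$\|X\|_F\lesssim\|FX-XF\|_F+\|CXC^\top\|_F.$$

## 5. Concluding Remarks

On dense Erdős–Rényi networks with Laplacian weights, well-conditioned colored noise chosen independently of the graph does not destroy the structural information carried by a constant fraction of the nodes. It does raise the cost of extracting that information, to about $N^{1/\xi}$ samples for generic noise.

We have not determined the optimal exponent within $[k,k+1]$. For exponents between $k+1$ and $2k$ the information is present and we know no efficient algorithm, but we prove no computational lower bound. Sparse graphs and covariances that depend on the graph are not covered.

## Appendix A. Random Matrix Estimates

Put $b_{ij}=e_i-e_j$, $\zeta_{ij}=(g_{ij}-p)/\sqrt{p(1-p)}$ and

$$H=N^{-1/2}\sum_{i<j}\zeta_{ij}b_{ij}b_{ij}^\top .$$

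Let $H^g$ be the same sum with standard Gaussian $\zeta_{ij}$. We use the standard inequalities of [14, 15]. Since $N^{-1}\sum(b_{ij}b_{ij}^\top)^2\preceq2I$, the matrix Hoeffding and Khintchine inequalities and convex concentration give, for both matrices and fixed $\ell$,

$$\|H\|=O(\sqrt{\log N})\ \text{w.h.p.},\quad \|H\|\le\log N\ \text{w.o.p.},\quad \operatorname{tr}H^{2\ell}=O(N)\ \text{in mean and w.o.p.}\tag{4}$$

W.h.p. $d_{\max}=pN+\sqrt{2p(1-p)N\log N}+o(\sqrt N)$ [16, Ch. 3]. Set $\gamma_0=\rho\sqrt{(1-p)/p}$ and $a_0=\gamma_0\sqrt{2\log N}$. Then, on $\mathcal V$,

$$F=aI-\gamma H,\qquad a=a_0+o(1),\qquad\gamma=\gamma_0+O(\sqrt{\log N/N}),\tag{5}$$

where $a$ and $\gamma$ depend on $G$ only through $d_{\max}$.

For symmetric $X$ on $\mathcal V$, direct expansion gives

$$\operatorname{Var}\operatorname{tr}(H^gX)=\sum_iX_{ii}^2+\frac{(\operatorname{tr}X)^2}N+\frac{2\|X\|_F^2}N.$$

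Hence $H^g$ can be realized as the compression to $\mathcal V$ of $D+W$; compare [17]. Here $W$ is GOE with off-diagonal variance $1/N$, and $D=\operatorname{diag}(z_i+z_0/\sqrt N)$, with standard Gaussians $z_i$ independent of each other and of $W$.

We pass from $H^g$ to $H$ through the following consequence of a theorem of Brailovskaya and van Handel [18, Thm. 6.8]. Let $X=X_0+\sum X_i$ be self-adjoint, with $X_0$ deterministic and the $X_i$ independent and centered. Suppose $\|X_i\|\le R$ and $\|\sum\mathbb EX_i^2\|\le\sigma^2$, and let $X^g$ be Gaussian with the same mean and covariance. Then, for integers $q\ge1$ and $\operatorname{Im}z>0$, with $\overline{\operatorname{tr}}$ the normalized trace,

$$\Big|\big(\mathbb E\,\overline{\operatorname{tr}}|z-X|^{-2q}\big)^{\frac1{2q}}-\big(\mathbb E\,\overline{\operatorname{tr}}|z-X^g|^{-2q}\big)^{\frac1{2q}}\Big|=O\Big(\frac{(R\sigma^2+R^3)q^3}{(\operatorname{Im}z)^4}\Big).\tag{6}$$

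Write $\sigma_{\min}(\Phi)=\min_{\|x\|=1}\|\Phi x\|$.

**Lemma A.1 (Transfer).** *Let $\Phi(H)=\Phi_0+\sum_iU_i(H\otimes I)V_i$ have $O(1)$ terms and dimensions $N^{O(1)}$, with deterministic coefficients and $\|U_i\|,\|V_i\|=O(1)$. Let $N^{-o(1)}\le\theta\le1$. If $\sigma_{\min}(\Phi(H^g))\ge\theta$ w.o.p., then $\sigma_{\min}(\Phi(H))\ge c\theta$ w.h.p., for a constant $c>0$.*

*Proof.* Let $X=\begin{pmatrix}0&\Phi^\top\\ \Phi&-I\end{pmatrix}$. Its eigenvalues other than $-1$ solve $\lambda^2+\lambda=\sigma_i(\Phi)^2$. The distance $\Delta$ from $0$ to its spectrum therefore satisfies $\frac12\min(1,\sigma_{\min}^2)\le\Delta\le\sigma_{\min}^2$.

In (6) we have $R=O(N^{-1/2})$ and $\sigma=O(1)$. Take $q=\lceil\log N\rceil$ and $z=\mathrm i\,c'\theta^2$. The Gaussian term is at most $(2+o(1))/\theta^2$, because the exceptional probability raised to the power $1/(2q)$ tends to zero. The right side of (6) is $o(1)$. By Markov's inequality, w.h.p. $\|(z-X)^{-1}\|\le c''/\theta^2$, with $c''$ independent of $c'$. Choosing $c'=1/(2c'')$ gives $\Delta\ge\theta^2/(2c'')$. ∎

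We next use a block form of Trotter's tridiagonalization [19]. Let $\mathcal E_0\subset\mathcal V$ have dimension $r$ and depend at most on $D$. Define

$$\mathcal K_j=\sum_{i\le j}(H^g)^i\mathcal E_0,\qquad\mathcal E_j=\mathcal K_j\ominus\mathcal K_{j-1}.$$

Let $P_j$, $P_{\le j}$ and $P_{>j}$ project on $\mathcal E_j$, $\mathcal K_j$ and $\mathcal V\ominus\mathcal K_j$, with $P_{>j}=I$ for $j<0$. In this decomposition $H^g$ is block tridiagonal. The map $J_j=P_{>j}H^g:\mathcal E_j\to\mathcal V\ominus\mathcal K_j$ has range $\mathcal E_{j+1}$.

**Lemma A.2 (Tridiagonal blocks).** *Fix $\ell\ge1$ and $\delta>0$. Suppose $\ell r\le m-\delta N$ and $|m-(\ell+1)r|\ge\delta N$. There is $c=c(\delta)$ such that, for each $\Lambda\ge2$, the following holds outside an event of probability $\ell4^{-N}$. If $\|P_{>0}H^g\|\le\Lambda$, then $J_0,\dots,J_{\ell-1}$ have full rank and their nonzero singular values are at least $\Lambda^{-c}$.*

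*Proof.* Reveal $D$, and then reveal $W$ on $\mathcal E_0,\dots,\mathcal E_{j-1}$ in turn. This determines $\mathcal K_j$. By rotation invariance, the compression of $W$ to $\mathcal V\ominus\mathcal K_{j-1}$ is still GOE. Thus $J_j$ is a fixed matrix plus independent $\mathcal N(0,1/N)$ entries.

If the earlier blocks have full rank, $J_j$ has size $(m-(j+1)r)\times r$. After transposing if necessary, it has size $u\times v$ with $u-v\ge\delta N$. If $\|J_j\|\le\Lambda$ and $\sigma_{\min}(J_j)\le t$, some point $x$ of a $(t/\Lambda)$-net of the sphere has $\|J_jx\|\le2t$. The probability of this is at most

$$(3\Lambda/t)^v(c't)^u\le(3c'\Lambda)^Nt^{\delta N},$$

where $c'=c'(\delta)\ge1$. Take $t=\Lambda^{-c}$ with $c$ large. ∎

Let $\nu_i$ be the spectral measure of the $N\times N$ matrix $H$ at $e_i$, and put $\mu_i=\sup_t\nu_i([t-\eta,t+\eta])$.

**Lemma A.3 (Spread of spectral measures).** *For $N^{-1/10}\le\eta\le1$, both $H$ and $H^g$ satisfy $\sum_i\mu_i^2=O(\eta^{2/3}N)$ w.o.p.*

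*Proof.* Let $z=t+\mathrm i\eta$, $\mathsf G=(H-z)^{-1}$ and $u=N^{-1}\operatorname{Im}\operatorname{tr}\mathsf G$. With $w=N^{-1/2}(\zeta_{ij})_{j\ne i}$, the Schur complement formula gives

$$\operatorname{Im}(-1/\mathsf G_{ii})=\eta+w^\top\operatorname{Im}(H^{(i)}-z)^{-1}w .$$

The minor $H^{(i)}$ equals $\operatorname{diag}(w)$ plus a matrix independent of $w$, and $\|\operatorname{diag}(w)\|\le N^{-1/2}\log N$ w.o.p. By the resolvent identity, Hanson–Wright and interlacing, the right side is w.o.p.

$$\eta+u+O(\eta^{-2}N^{-1/2}\log N)\ge u.$$

Hence $\operatorname{Im}\mathsf G_{ii}\le1/u$ and $\sum_i(\operatorname{Im}\mathsf G_{ii})^2\le N$. It follows that $\sum_i\nu_i([t-2\eta,t+2\eta])^2\le25\eta^2N$.

Sum this over the $O(\eta^{-4/3})$ points $t\in\eta\mathbb Z$ with $|t|\le\eta^{-1/3}+2$. The remaining intervals contribute at most $\sum_i\nu_i(|\lambda|>\eta^{-1/3})\le\eta^{2/3}\operatorname{tr}H^2$. ∎

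## Appendix B. Proof of Feasibility

### B.1. Proof of Lemma 4.1

Choose $\xi'$ with $1/k<\xi'<\min(\xi,1/(k-1))$. Let $\mathcal E_0$ be a subspace of the row space of $Y$ of dimension $\lfloor\xi'N\rfloor$, so that $\|P_0x\|\le\|Yx\|$.

Apply Lemma A.2 with $\ell=k-1$ and $\Lambda=\log N$. The block $J_{k-2}$ is onto, so $\mathcal K_{k-1}=\mathcal V$. The identity $P_jH^gx=J_j^\top P_{j+1}x+P_jH^gP_{\le j}x$ yields

$$\|P_{\le j+1}x\|\lesssim\|P_{\le j}x\|+\|P_{\le j}H^gx\|.$$

Iterating, w.o.p. $\|x\|\lesssim\sum_{j<k}\|P_0(H^g)^jx\|$.

When $\|H\|\le\log N$, such an inequality is equivalent to $\sigma_{\min}(\Phi(H))\gtrsim1$ for

$$\Phi(H)(x_0,\dots,x_{k-1})=\big((P_0x_j)_{j<k},\ (x_{j+1}-Hx_j)_{j<k-1}\big).$$

Lemma A.1 transfers it to $H$, and (5) replaces powers of $H$ by powers of $F$. ∎

### B.2. Proof of Lemma 4.2

The map $X\mapsto([H,X],CXC^\top)$ has the form required in Lemma A.1. By (5), it suffices to prove the inequality w.o.p. with $H^g$ in place of $F$. We write $H$ for $H^g$ in this proof.

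*Step 1: a near-commuting matrix cannot live on a few rows and columns.* We claim that there is a power $\Lambda$ of $\log N$ such that w.o.p., for all node sets $E$ with $|E|\le N/4$ and all $X$,

$$\|X\|_F\le\Lambda\epsilon,\qquad\epsilon=\|[H,X]\|_F+\|X_{E^c}\|_F.\tag{7}$$

Let $\mathcal E_0$ be the projection of $\mathbb R^E$ on $\mathcal V$. Lemma A.2 with $\ell=2$ and a union bound over $E$ give $\sigma_{\min}(J_0),\sigma_{\min}(J_1)\gtrsim1$. Vectors in $\mathcal V\ominus\mathcal E_0$ vanish on $E$, so $\|P_{>0}XP_{>0}\|_F\le\epsilon$.

Each of the following identities holds up to a term of Frobenius norm $\lesssim\epsilon$, once the blocks of $X$ in the preceding lines have been bounded:

$$\begin{aligned}P_{>1}[H,X]P_1&=-(P_{>1}XP_0)J_0^\top,\\ P_2[H,X]P_0&=J_1(P_1XP_0),\\ P_1[H,X]P_0&=J_0(P_0XP_0).\end{aligned}$$

They bound the three remaining blocks of $X$ in turn, which proves (7).

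*Step 2: band matrices.* Let $\eta$ be a sufficiently large negative power of $\log N$, chosen after $\Lambda$. Let $\mathcal B$ consist of the symmetric $X$ whose entries in an eigenbasis of $H$ vanish whenever $|\lambda_\alpha-\lambda_{\alpha'}|>\eta$. Let $\Pi_\alpha$ be the spectral projection on $[\lambda_\alpha-\eta,\lambda_\alpha+\eta]$. For $X\in\mathcal B$, Cauchy–Schwarz in each row gives

$$\|Xv\|^2\le\|X\|_F^2\max_\alpha\|\Pi_\alpha v\|^2.\tag{8}$$

Take $E=\{i:\mu_i>\eta^{1/6}\}$. By Lemma A.3, $|E|=O(\eta^{1/3}N)$ and $\operatorname{rank}\Pi_\alpha\le\sum_i\mu_i=O(\eta^{1/3}N)$. On $\mathcal B$ we have $\|[H,X]\|_F\le\eta\|X\|_F$, so (7) and (8) give

$$\|X_{E^c}\|_F\ge\frac{\|X\|_F}{2\Lambda},\qquad\|Xe_i\|^2\le\eta^{1/6}\|X\|_F^2\quad(i\notin E).\tag{9}$$

*Step 3: sampling the nodes.* The law of $H$ is permutation invariant, so we may take $S$ uniformly random and independent of $H$. Let $S_1,S_2$ be independent sets that contain each node independently with probability $\theta=\xi/3$. We can couple them with $S$ so that $S_1\cup S_2\subset S$ w.o.p.

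For $i\notin E$, consider the quadratic form $X\mapsto\sum_{j\notin E}X_{ij}^2$ on $\mathcal B$. By (9), each such form has norm at most $\eta^{1/6}$, and their sum has norm at most $1$. Apply matrix Hoeffding to select $i\in S_1$. Then condition on $S_1$ and apply it to the forms $\sum_{i\in S_1\setminus E}X_{ij}^2$, $j\notin E$, to select $j\in S_2$. W.o.p., for all $X\in\mathcal B$,

$$\|X_{S_1\times S_2}\|_F^2\ge\theta^2\|X_{E^c}\|_F^2-2\eta^{1/12}(\log N)\|X\|_F^2\ge\frac{\theta^2}{9\Lambda^2}\|X\|_F^2 .$$

It remains to center this block. Let $v_l=N^{-1/2}(\mathbf 1_{S_l}-\theta\mathbf 1)$ for $l=1,2$. Hanson–Wright and the rank bound give $\max_\alpha\|\Pi_\alpha v_l\|^2=O(\eta^{1/3})$ w.o.p. Since $X\mathbf 1=0$, (8) yields

$$\|X\mathbf 1_{S_l}\|/\sqrt{|S_l|}=O(\eta^{1/6})\|X\|_F.$$

Removing the row and column means of $X_{S_1\times S_2}$ therefore changes it by $O(\eta^{1/6})\|X\|_F$. Zero-sum vectors on $S_l$ lie in the row space of $C$. Hence $\|CXC^\top\|_F\ge\theta\|X\|_F/(4\Lambda)$ on $\mathcal B$.

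Finally, every symmetric $X$ lies within Frobenius distance $\|[H,X]\|_F/\eta$ of $\mathcal B$. ∎

### B.3. Proof of Theorem 3.1

Rescale so that $\lambda_{\min}(C\Sigma C^\top)=1$, and put $\epsilon=\kappa N^k/\sqrt n$. We may assume $\epsilon\le(\log N)^{-c_1/2}$, since otherwise the claimed bound exceeds $N^2$. Taking $c_1$ large justifies all the perturbation steps below.

By (4) and (5), $\|B-\Sigma C^\top\|=O(\kappa\log N/N)$. Apply Lemma 4.1 with $Y=C$ and with $Y=C\Sigma$. It shows that the true Hankel matrix

$$\mathcal M=\mathcal O_{k+1}[B,FB,\dots,F^{k-1}B]$$

has rank $m$, with $m$-th singular value $\gtrsim1$.

Given $G$, the stacked samples $C\mathbf y(t)$ are Gaussian with covariance of norm $O(\kappa)$. Hanson–Wright and a net of the unit sphere give, for fixed $j$ and $n\ge N$,

$$\|\widehat M_j-M_j\|=O\big(\kappa N^{(j+1)/2}/\sqrt n\big)\quad\text{w.h.p.}\tag{10}$$

Thus $\|\widehat{\mathcal M}-\mathcal M\|=O(\epsilon)$. By Wedin's theorem, $\|\widehat U-U\|\lesssim\epsilon$ for some orthonormal basis $U=\mathcal O_{k+1}T$ of the range of $\mathcal M$. Here $\|T\|,\|T^{-1}\|\lesssim1$. Since $U_\uparrow=\mathcal O_kT$ and $U_\downarrow=\mathcal O_kFT$,

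$$\|\widehat C-CT\|+\|\widehat F-T^{-1}FT\|\lesssim\epsilon .$$

Up to an operator of norm $\lesssim\epsilon$, the linear map in step 3 of the algorithm is therefore

$$Q\mapsto\big(T^{-1}[F,X]T^{-\top},\,CXC^\top\big),\qquad X=TQT^\top.$$

By Lemma 4.2, its smallest singular value is $\gtrsim1$. The least-squares residual at $Q_*=T^{-1}T^{-\top}$ has Frobenius norm $\lesssim\epsilon\sqrt N$, so $\|\widehat Q-Q_*\|_F\lesssim\epsilon\sqrt N$.

Since $(CT)(T^{-1}FT)Q_*(CT)^\top=CFC^\top$, we obtain $\|\widehat A-A^\circ\|_F\lesssim\epsilon$. By (3), each misclassified pair contributes at least a constant times $N^{-2}$ to the squared error. There are thus $\lesssim N^2\epsilon^2$ such pairs. ∎

## Appendix C. Proof of Impossibility

We show that a statistically undetectable change of the noise covariance cancels the effect of one edge on lags $0,\dots,k-2$.

Put $K=k-2$. Let $\mathcal S$ be the projection of $\mathbb R^S$ on $\mathcal V$. Let $\Pi$ project on $\mathcal V\ominus\mathcal S$, the space of zero-sum vectors supported on latent nodes.

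**Lemma C.1.** *Let $K\ge1$ and $(K+1)\xi<1$. W.h.p., for all $q_0,\dots,q_K\in\mathcal S$, the vectors $x_j=\sum_{i\ge j}H^{i-j}q_i$ satisfy $\|x_j\|=O(\|x_0\|)$.*

*Proof.* Define

$$\Phi(H)(w_1,\dots,w_K)=\big(\Pi(w_j-Hw_{j+1})\big)_{0\le j\le K},\qquad w_0=w_{K+1}=0.$$

It maps $(x_1,\dots,x_K)$ to $(-\Pi x_0,0,\dots,0)$. By Lemma A.1, it suffices to bound $\sigma_{\min}(\Phi(H^g))$ below by a constant w.o.p.

Fix a small $\delta>0$. For a large constant $\Lambda_0$, the set $E=\{i:|D_{ii}|>\Lambda_0\}$ has at most $\delta N$ nodes w.o.p. Let $\mathcal E_0$ be the projection of $\mathbb R^{S\cup E}$ on $\mathcal V$. Then $P_{>0}\preceq\Pi$ and $\|P_{>0}H^g\|\le\Lambda_0+3$ w.o.p. By Lemma A.2 with $\ell=K$, the blocks $J_0,\dots,J_{K-1}$ have bounded left inverses.

Let $\epsilon=\|\Phi(H^g)w\|$. We prove, for $t=K,\dots,0$, that

$$P_{>t-j}w_j=O(\epsilon)\qquad(1\le j\le K).\tag{11}$$

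For $t=K$, start from $P_{>0}w_K=O(\epsilon)$ and descend in $j$, using

$$P_{>K-j}w_j=P_{>K-j}H^gP_{>K-j-1}w_{j+1}+O(\epsilon).$$

Now assume (11) for some $t\ge1$. For $1\le j\le t$, apply $P_{t-j+1}$ to $w_{j-1}-H^gw_j$ to get

$$J_{t-j}P_{t-j}w_j=P_{t-j+1}w_{j-1}+O(\epsilon).$$

Starting from $w_0=0$, this gives $P_{t-j}w_j=O(\epsilon)$ for $j=1,\dots,t$, which is (11) for $t-1$. The case $t=0$ says that $w=O(\epsilon)$. ∎

The next lemma lets us keep every noise variance unchanged.

**Lemma C.2.** *Let $\xi<1$. W.h.p. there is a linear map assigning to each $u\in\mathbb R^N$ that vanishes on $S$ a symmetric matrix $Y=\Pi Y\Pi$ with $\operatorname{diag}(Y-AYA)=u$ and $\|Y\|_F=O(\|u\|)$.*

*Proof.* For $i\in S$, let $h_i=N^{-1/2}(\zeta_{ij})_{j\notin S}$, so that $(AYA)_{ii}=\gamma^2h_i^\top Yh_i/N$. It suffices to find a bounded right inverse of

$$Y\mapsto\big((Y_{jj})_{j\notin S},\ (h_i^\top Yh_i)_{i\in S}\big).$$

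Indeed, applying it to $(u,0)$ solves the problem up to an error that vanishes on $S$ and has norm $O(\|u\|\log N/N)$. A Neumann series removes that error.

The adjoint map sends $(u,v)$ to $\Psi=\Pi(\operatorname{diag}u+\sum_iv_ih_ih_i^\top)\Pi$. Choose disjoint pairs $\{j,j'\}$ of latent nodes, with associated vectors $f_l=(e_j-e_{j'})/\sqrt2$, in two groups $L_1,L_2$ of size $\lfloor(N-s)/4\rfloor$. The entries of the vectors $a_l=(h_i^\top f_l)_{i\in S}$ are independent and centered, with variance $1/N$ and size $O(N^{-1/2})$. With $\Gamma=\sum_{l\in L_1}a_la_l^\top$,

$$\|\Psi\|_F^2\ge\sum_{l\in L_1,\,l'\in L_2}(f_l^\top\Psi f_{l'})^2=v^\top\Big(\sum_{l'\in L_2}\operatorname{diag}(a_{l'})\,\Gamma\operatorname{diag}(a_{l'})\Big)v .$$

W.h.p. $\|\Gamma\|=O(1)$ and the diagonal of $\Gamma$ is bounded below. Given $\Gamma$, the summands are independent and positive semidefinite, with norm $O(1/N)$ and mean $\operatorname{diag}(\Gamma)/N$. Matrix Chernoff gives $\|v\|=O(\|\Psi\|_F)$.

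Finally, $\|\sum_iv_ih_ih_i^\top\|_F=O(\|v\|)$ and $\|\Pi\operatorname{diag}(u)\Pi\|_F\ge\|u\|/2$. Hence $\|u\|=O(\|\Psi\|_F)$ as well. ∎

**Proof of Theorem 3.2.** The process $\mathbf 1^\top\mathbf y$ is independent of the projection of $\mathbf y$ on $\mathcal V$, and its law does not depend on $(G,Z)$. We may therefore assume that the estimator sees the projection of $\mathbf y$ on $\mathcal S$. All operators below act on $\mathcal V$.

Fix a pair in $S$, with difference vector $b$, and draw all other edges. Let $G$ and $G'$ be the graphs without and with this edge. Each is Erdős–Rényi conditioned on an event of constant probability. So, with probability at least $1/2$, all of the following hold:

- The two graphs have the same $d_{\max}$.
- $\|A\|,\|A'\|\le\alpha$, where $\alpha$ is a constant multiple of $\sqrt{\log N/N}$.
- If $K\ge1$, Lemma C.1 holds for $G$ and Lemma C.2 holds for $G'$.
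- $\|(H')^lb\|=O(1)$ for $l<K$. This follows from (4), exchangeability and Markov's inequality.

Fix such graphs. Then $H'-H=bb^\top/\sqrt{Np(1-p)}$ and $\|A'-A\|_F=O(1/N)$. In Steps 1–3, assume $K\ge1$.

*Step 1: a change of basis.* Define $T(\sum_{i\le K}H^iq_i)=\sum_{i\le K}(H')^iq_i$ for $q_i\in\mathcal S$, and let $T$ be the identity on the orthogonal complement of these vectors. By Lemma C.1, $T$ is well defined. Telescoping gives

$$(T-I)x_0=\sum_{l<K}(H')^l(H'-H)x_{l+1}.$$

Thus $T-I$ has rank at most $K$, and

$$\|T-I\|_F=O(N^{-1/2}),\qquad TA^jq=(A')^jq\quad(q\in\mathcal S,\ 0\le j\le K).\tag{12}$$

*Step 2: a change of noise.* Given $\Sigma=R_0-AR_0A$, put $R''=T^{-\top}R_0T^{-1}$ and $\Sigma''=R''-A'R''A'$. By (12) with $j=0,1$, the forms $\Sigma''$ and $\Sigma$ agree on $\mathcal S$. Hence $u=\operatorname{diag}(\Sigma''-\Sigma)$ vanishes on $S$. Take $Y$ from Lemma C.2 and define

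$$R_0'=R''-Y,\qquad\Theta\Sigma=R_0'-A'R_0'A'.$$

The map $\Theta$ is linear, and $\Theta\Sigma-\Sigma\in\mathcal Z$.

The difference $\Sigma''-\Sigma$ is a sum of $O(1)$ terms $UR_0V$. In each, one outer factor has Frobenius norm $O(N^{-1/2})$ and the other has operator norm $O(1)$. The map $\Sigma\mapsto R_0$ is bounded in both norms, and $\Theta\Sigma-\Sigma$ is a bounded linear function of $\Sigma''-\Sigma$. Therefore

$$\|\Theta\Sigma-\Sigma\|_F=O(N^{-1/2}\|\Sigma\|),\qquad\|\Theta-\mathrm{Id}\|_{\mathrm{HS}}=O(1),\tag{13}$$

where $\mathrm{HS}$ denotes the Hilbert–Schmidt norm of a linear map on matrices.

Let $\pi$ be the unconditioned Gaussian law of $\Sigma$ on $\Sigma_0+\mathcal Z$. By (13), $\Theta-\mathrm{Id}$ has operator norm $o(1)$. The formula for Gaussian relative entropy then gives

$$\mathrm{KL}(\Theta_*\pi\,\|\,\pi)=O\big(N\varepsilon^{-2}\|\Theta\Sigma_0-\Sigma_0\|_F^2+\|\Theta-\mathrm{Id}\|_{\mathrm{HS}}^2\big)=O(1).\tag{14}$$

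*Step 3: the observations nearly agree.* Suppose $\|Z\|\le3$. By (13), $\Theta\Sigma$ is positive definite, and $R_0'$ is the stationary covariance of the system $(A',\Theta\Sigma)$. For $q,q'\in\mathcal S$,

$$q^\top(A')^jR_0'q'=(T^{-1}(A')^jq)^\top R_0q'.$$

By (12), the observed lag covariances of the two systems coincide for $j\le K$. For $j>K$, they differ in Frobenius norm by $O(\|T^{-1}(A')^j-A^j\|_F)=O(j\alpha^j/\sqrt N)$. The covariance matrices of the $n$ stacked samples thus have squared Frobenius distance

$$O(n\alpha^{2k-2}/N)=O(1/\log N).$$

Both matrices are bounded below by a constant multiple of the identity, because the spectral densities are. The two sample laws therefore have total variation distance $o(1)$.

If $K=0$, take $\Theta=\mathrm{Id}$. The squared distance is then $O(n/N^2)=o(1)$, and the same conclusion holds.

*Step 4: testing.* The event $\|Z\|>3$ has $\pi$-probability $o(1)$. By Step 3, the data under $G$ with prior $\pi$ are within $o(1)$ in total variation of the data under $G'$ with prior $\Theta_*\pi$. The two error probabilities of any test between $G$ and $G'$ therefore sum to at least

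$$\int\min(d\pi,d\Theta_*\pi)-o(1)\ge\tfrac12e^{-\mathrm{KL}(\Theta_*\pi\|\pi)}-o(1),$$

by the Bretagnolle–Huber inequality. By (14), this is bounded below by a positive constant. Multiplying by $\frac12\min(p,1-p)$ gives $c_2$. ∎

## Appendix D. Proof of Near Sharpness

*Step 1: typical graphs.* Put $\widetilde F=F-a_0I$ and $\ell=\lceil\log\log N\rceil$. Define a unitary matrix $U$ and an averaged projection $\overline P$ by

$$U=(\widetilde F-\mathrm i)(\widetilde F+\mathrm i)^{-1},\qquad\overline P=\frac1\ell\sum_{j<\ell}U^{-j}C^\top CU^j.$$

We claim that w.h.p.

$$\|\overline P-\xi I\|_F^2=o(N).\tag{15}$$

Write $U=\phi(H)$ using (5), and extend it to $\mathbb R^N$ by this formula. Replacing $C^\top C-\xi I$ by $\Delta=\operatorname{diag}(\mathbf 1_S-\frac sN\mathbf 1)$ costs $o(\sqrt N)$ in Frobenius norm. By permutation invariance, we may take $S$ uniformly random. Distinct diagonal entries of $\Delta$ then have nonpositive covariance, so

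$$\mathbb E_S\Big\|\frac1\ell\sum_{j<\ell}U^{-j}\Delta U^j\Big\|_F^2\le\sum_i\iint\Big|\frac1\ell\sum_{j<\ell}\Big(\frac{\phi(\lambda)}{\phi(\lambda')}\Big)^j\Big|^2d\nu_i(\lambda)\,d\nu_i(\lambda').$$

For fixed $\eta$, the integrand tends to zero uniformly on the region $|\lambda|,|\lambda'|\le1/\eta$, $|\lambda-\lambda'|>\eta$. By Lemma A.3, the rest contributes at most $\sum_i\mu_i+2\eta^2\operatorname{tr}H^2=O(\eta^{1/3}N)$. Since $\eta$ is arbitrary, (15) follows.

Call a graph *typical* if it satisfies (3), (5), (15), Lemma 4.1 with $Y=C$, $\|H\|\le\log N$ and $\operatorname{tr}H^4=O(N)$. We fix the constants and rates in these conditions so that $G$ is typical w.h.p. Primes will denote the objects attached to another graph $G'$.

*Step 2: the estimator.* Let $\tau=N^{-\delta/5}$ and $\widehat Y=[\widehat M_0;\dots;\widehat M_k]$. By (10), $\|\widehat Y-\mathcal O_{k+1}B\|\le\tau^2$ w.h.p. Let $\Pi'$ project on the orthogonal complement of the range of $\mathcal O'_{k+1}$.

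The estimator finds any typical $G'$ with $\|\Pi'\widehat Y\|\le\tau^2$ and returns its restriction to $S$. W.h.p. the true graph qualifies, and every qualifying graph satisfies

$$\|\Pi'\mathcal O_{k+1}R_0C^\top\|\le2\tau^2.\tag{16}$$

*Step 3: excluding distant ranges.* Let $r=\lceil c_3N/\log N\rceil$, with $c_3$ a large constant. Fix typical $G$ and $G'$, and suppose that $\Pi'\mathcal O_{k+1}$ has $r$ singular values of size at least $\tau$. Let $V$ contain the corresponding right singular vectors. Let $V_1$ consist of $s-1-r$ orthonormal vectors in the row space of $C$ that are orthogonal to $V$. Then (16) forces $\|V^\top R_0V_1\|_F\le2\tau\sqrt r$.

On symmetric matrices, $R\mapsto\sqrt2\,V^\top RV_1$ is a co-isometry. The map $\Sigma\mapsto R_0$ is within $o(1)$ of the identity, and $\mathcal Z$ has codimension at most $N$ among symmetric operators on $\mathcal V$. Before conditioning on $\|Z\|\le3$, the Gaussian matrix $V^\top R_0V_1$ therefore has at least

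$$r(s-1-r)-N\ge rs/2$$

principal directions with standard deviation at least $\varepsilon/\sqrt{2N}$. Bounding its density in $\lceil rs/2\rceil$ of these directions shows that (16) has probability at most $(O(\tau))^{rs/2}\le2^{-N^2}$.

There are at most $2^{N^2/2}$ graphs $G'$. Hence w.h.p., for every qualifying $G'$, the matrix $\Pi'\mathcal O_{k+1}$ is the sum of a matrix of rank less than $r$ and a matrix of norm at most $\tau$.

*Step 4: nearby ranges give nearby graphs.* Say that an identity holds *up to $(u,v)$* if its two sides differ by a matrix of rank $O(u)$ plus a matrix of norm $O(v)$.

Let $T=(\mathcal O'_{k+1})^+\mathcal O_{k+1}$. Then $\|T\|\lesssim1$, and $\mathcal O_{k+1}=\mathcal O'_{k+1}T$ up to $(r,\tau)$. Compare the first block, the first $k$ blocks and the last $k$ blocks, and use $\sigma_{\min}(\mathcal O'_k)\gtrsim1$. Absorbing logarithms, we get

$$CT=C,\qquad F'T=TF\qquad\text{up to }(r,\sqrt\tau).\tag{17}$$

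The identity

$$U'T-TU=2\mathrm i(\widetilde F'+\mathrm i)^{-1}(F'T-TF)(\widetilde F+\mathrm i)^{-1}$$

and telescoping give $C(U')^jT=CU^j$ up to $(\ell r,\ell\sqrt\tau)$ for $j<\ell$. Consequently, $T^\top\overline P'T=\overline P$ up to $(\ell^2r,\tau^{1/3})$.

Since $\ell^2r=o(N)$, by (15) there is a deterministic $\omega\to0$ such that (17) and the three identities

$$T^\top\overline P'T=\overline P,\qquad\overline P=\xi I,\qquad\overline P'=\xi I$$

all hold up to $(\omega N,\omega)$. Thus $\|Tx\|^2=(1+O(\omega))\|x\|^2$ on a subspace of codimension $O(\omega N)$. By the min–max principle, all but $O(\omega N)$ singular values of $T$ are $1+O(\omega)$. So $T$ equals an orthogonal matrix $T_0$ up to $(\omega N,\omega)$.

By typicality, $\widetilde F$ and $\widetilde F'$ each have $O(\omega N)$ eigenvalues of modulus above $\omega^{-1/2}$. Hence (17) gives

$$C\widetilde F'C^\top=CT_0\widetilde FT_0^\top C^\top=C\widetilde FC^\top\qquad\text{up to }(\omega N,\sqrt\omega).$$

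The fourth powers of the singular values of $C(F'-F)C^\top$ sum to $O(N)$. Applying Cauchy–Schwarz to the $O(\omega N)$ exceptional ones, we conclude that

$$\|C(F'-F)C^\top\|_F^2=O(\sqrt\omega\,N).$$

By (3), each pair in $S$ on which $G$ and $G'$ differ contributes at least a constant times $1/N$ to this quantity. They therefore differ on $o(N^2)$ pairs, which proves Theorem 3.3. ∎
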